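# Uniform Testability of Support Restrictions in Potential Outcomes Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A support restriction on potential responses can have sharp testable implications and still admit no test with guaranteed power. We determine when this happens, for any Borel restriction with $K$ randomly assigned inputs and no further assumptions on the response distributions. Violations are measured by the smallest share of the population that must break the restriction. The answer depends on one combinatorial quantity, the rigidity number $\nu$. If $\nu$ is infinite, every test has worst-case power at most its size, even against populations in which everyone violates the restriction. If $\nu$ is finite, a linear program detects violating shares of order $(\nu/n)^{1/\max\{2,K-1\}}$, up to logarithms, from $n$ observations per input. For every $K\ge3$, this rate is unimprovable in the worst case, up to logarithms. For the regular restrictions of Kaido and Ponomarev (2025), $\nu$ is finite exactly when the two-input subgraphs of the potential response graph have bounded induced matchings. In that case the maximal independent set inequalities attain the rate $n^{-1/2}$ for every $K$.

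## 1 Introduction

Many assumptions in causal inference state that each individual's potential responses lie in a known set. Kaido and Ponomarev (2025), henceforth KP, encode such a *support restriction* in a *potential response graph*. For restrictions they call regular, the graph's maximal independent set (MIS) inequalities exhaust the observable content of the model. With continuous responses, there are typically infinitely many of these inequalities.

Sharpness describes what the population distribution reveals, while a researcher has only a sample. In their simulations, KP find low power in a design where every individual violates the restriction. This suggests a question about the restriction itself. Suppose the population distribution proves that more than a share $\varepsilon$ of individuals are violators. Is there a sample size at which this is reliably detected, whatever the distribution? Can that sample size be read from the graph?

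We answer both questions. Call a list of admissible response profiles *rigid* if it is impossible to build an admissible profile by taking the $K$ responses from $K$ different members of the list. The *rigidity number* $\nu$ is the supremum of the lengths of rigid lists.

Our first main result (Theorems 1 and 2) is that a restriction is uniformly testable if and only if $\nu<\infty$. It requires a finite input set and a Borel restriction, and does not require regularity. When $\nu=\infty$, no test has worst-case power above its size, even if the whole population violates the restriction. When $\nu<\infty$, the detectable share falls polynomially in the sample size. Table 1 shows that similar-looking assumptions can fall on opposite sides.

**Table 1: Some restrictions on real-valued outcomes**

| Restriction | $\nu$ | Uniformly testable |
|---|---|---|
| IV exclusion, with or without monotone selection | $\infty$ | No |
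| Monotone response, one outcome | finite | Yes |
| Monotone response, two outcomes | $\infty$ | No |
| Concave response, three doses | $2$ | Yes |
| Concave response, four or more doses | $\infty$ | No |
| Concave and increasing response, three doses | $\infty$ | No |
| Complementarity in a $2\times2$ design | $3$ | Yes |

*Notes:* See Examples 1–3. Doses are equally spaced.

Our second main result (Theorem 3) gives regularity a statistical meaning. For a regular restriction, $\nu$ agrees, up to a factor depending on $K$, with the size of the largest induced matching between two parts of the graph. When this is finite, the largest sample MIS violation detects violating shares of order $n^{-1/2}$.

Without regularity, both conclusions can fail. Induced matchings may have size one although the restriction is not uniformly testable. Moreover, for every $K\ge4$ there is a uniformly testable restriction whose optimal rate is $n^{-1/(K-1)}$, up to logarithms (Theorem 4). The number of inputs then acts as a dimension, and the general upper bound is attained.

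The main difficulty is to prove that finite $\nu$ suffices. The usual route is a uniform law of large numbers over the model's inequalities. For a general restriction these inequalities are not known explicitly, and they need not obey such a law (Remark 1). We instead show that every dual solution of the sample linear program dominates a function of low complexity, which we build one scale at a time.

**Related Literature.** Kitagawa (2015), KP, and Koch and Imai (2026) derive sharp testable implications of support restrictions. They do not ask which restrictions admit uniformly consistent tests. Impossibility results for other testing problems include Barron (1989), Canay, Santos, and Shaikh (2013), and Bertanha and Moreira (2020). Gao, Harshaw, Sävje, and Wang (2026) prove one for exposure mappings in a design-based setting. Our Theorem 1 uses the familiar mixture argument from this literature. The contribution is to show that rigid lists are the only obstruction.

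The closest characterization we know is that of Shi, Wang, and Ma (2026), where the VC dimension of a class of sets governs the testability of two-sample trade-off functions. For $K=2$, our characterization can similarly be obtained from Strassen (1965) and VC theory, so the substance lies in $K\ge3$. The violating share is a multi-marginal transport value with a zero–one cost. Gao, Ge, and Qian (2024) obtain rates for multi-marginal quadratic costs. Hundrieser, Staudt, and Munk (2024) obtain two-marginal rates from the entropy of the dual potentials. We give a necessary and sufficient condition covering every Borel zero–one cost.

Several tools are borrowed. Lemma 1 is a $K$-label version of Theorem 12 of Alon, Hanneke, Holzman, and Moran (2022), proved by their method. A closely related counting inequality appears in Hanneke et al. (2026, Lemma 17). We use the lemma in the spirit of hypergraph containers (Balogh, Morris, and Samotij, 2015; Saxton and Thomason, 2015), together with chaining. Theorem 4 uses moment matching, as in Lepski, Nemirovski, and Spokoiny (1999) and Wu and Yang (2019). That induced matchings control the number of maximal independent sets goes back to Balas and Yu (1989).

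**Notation.** We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. Logarithms are natural. The letter $C$ denotes an absolute constant, and $C_K,c_K$ denote positive constants that depend only on $K$.

**Outline.** Section 2 sets up the problem. Section 3 characterizes uniform testability. Section 4 studies the role of regularity. Proofs are in the Appendix.

## 2 Basic Setup and Motivating Examples

The input $Z$ takes values $z_1,\dots,z_K$, with $K\ge2$, and is independent of the potential response vector $R^*$. The observed response is $R=T(R^*,Z)$. Under input $z_k$ it lies in a Borel subset $\mathcal R_k$ of a Polish space. A support restriction $R^*\in\mathcal R^*$ affects the data only through the set of *admissible profiles*
$$
\mathcal T=\{(T(r^*,z_1),\dots,T(r^*,z_K)):r^*\in\mathcal R^*\}\subseteq\textstyle\prod_k\mathcal R_k .
$$
Let $P_k$ be the law of $R$ given $Z=z_k$, and write $P=(P_1,\dots,P_K)$. We refer to the observations with $Z=z_k$ as arm $k$. The following assumptions are maintained throughout.

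**Assumption 1 (Restriction).** *The set $\mathcal T$ is nonempty and Borel.*

**Assumption 2 (Sampling).** *The data consist of $n\ge2$ draws from each $P_k$, all mutually independent.*

If arm sizes are unequal or random, one can condition on them. The upper bounds below then hold with the smallest arm size, and the lower bounds with the largest.

Let $\Pi(P)$ be the set of joint laws with marginals $P_1,\dots,P_K$. The null set $\mathbf P_0$ consists of all $P$ for which some $Q\in\Pi(P)$ has $Q(\mathcal T)=1$. The *violating share* is
$$
\delta(P)=\inf_{Q\in\Pi(P)}Q(\mathcal T^c).
$$
Any population that generates $P$ contains at least this share of violators.

Fix $\alpha\in(0,1/2)$. A test has level $\alpha$ if its rejection probability is at most $\alpha$ throughout $\mathbf P_0$.

**Definition 1 (Uniform testability).** *The* detectable share *$\varepsilon_n$ is the infimum of all $\varepsilon>0$ for which some level-$\alpha$ test has power at least $1-\alpha$ at every $P$ with $\delta(P)>\varepsilon$. The restriction is* uniformly testable *if $\varepsilon_n\to0$.*

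**Example 1 (Exclusion).** The response is $(Y,D)$, with $D$ in a finite set $\mathcal D$ and $Y\in\mathcal Y$. The restriction is $Y(d,z)=Y(d,z')$. One may add monotone selection, $D(z_1)\le\dots\le D(z_K)$. ∎

**Example 2 (Monotone response).** The inputs are partially ordered, the outcome is real, and $z\preceq z'$ implies $Y(z)\le Y(z')$. ∎

**Example 3 (Diminishing returns).** The inputs are equally spaced doses, the outcome is real, and $Y(z_{k-1})+Y(z_{k+1})\le2Y(z_k)$ for $1<k<K$. Manski (1997) combines concavity with monotone response. ∎

### 2.1 Rigid lists and induced matchings

**Definition 2 (Rigidity number).** *Let $t^1,\dots,t^m\in\mathcal T$, with repetitions allowed. A* recombination *of this list is a vector*
$$
(t^{i_1}_1,\dots,t^{i_K}_K)\qquad\text{with } i_1,\dots,i_K \text{ all distinct.}
$$
*The list is* rigid *if no recombination belongs to $\mathcal T$. The* rigidity number *$\nu$ is the supremum of the lengths of rigid lists.*

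A recombination mimics the experiment, in which the $K$ responses come from $K$ different individuals. Lists shorter than $K$ have no recombinations, so $\nu\ge K-1$.

The potential response graph $G$ has parts $V_k=\{v_{r,k}:r\in\mathcal R_k\}$. For $k\ne l$, the vertices $v_{r,k}$ and $v_{r',l}$ are adjacent if some $t\in\mathcal T$ has $t_k=r$ and $t_l=r'$.

**Definition 3 (Induced matchings).** *Let $\mu$ be the supremum of all $m$ for which there are $k\ne l$ and vertices $v_1,\dots,v_m\in V_k$ and $v'_1,\dots,v'_m\in V_l$ such that $v_i$ is adjacent to $v'_j$ exactly when $i=j$.*

Extending each edge $v_iv'_i$ to an admissible profile gives a rigid list. Hence $1\le\mu\le\nu$. When $K=2$, the two definitions coincide.

## 3 Testability of General Support Restrictions

### 3.1 Necessity

Consider a population spread evenly over a long rigid list. It satisfies the restriction. Now split the list at random into $K$ groups, and let arm $k$ draw its responses only from group $k$. No admissible profile is compatible with the resulting distributions. Yet the two situations look the same until some member of the list is sampled twice.

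**Theorem 1.** *Let $m\le\nu$ be a positive multiple of $K$. For every test $\phi$, there are finitely supported $P^0\in\mathbf P_0$ and $P^1$ with $\delta(P^1)=1$ such that*
$$
E_{P^1}\phi\le E_{P^0}\phi+\frac{K^2n^2}{2m}.
$$
*In particular, if $\nu=\infty$, the worst-case power of any test over $\{P:\delta(P)=1\}$ is at most its size, and $\varepsilon_n=1$ for all $n$.*

### 3.2 Sufficiency

Let $\hat P$ collect the $K$ empirical distributions. The sample violating share $\delta(\hat P)$ is the value of a finite linear program. It requires no partition of the response space. Put
$$
\kappa=\max\{2,K-1\},\qquad u_n=\sqrt{\frac{K\log(1/\alpha)}{2n}}.
$$

**Theorem 2.** *Suppose $\nu<\infty$. There is a constant $C_K$ such that, for every $P$,*
$$
0\le E_P\,\delta(\hat P)-\delta(P)\le\rho_n,\qquad \rho_n=C_K\left(\frac{\nu\log^4 n}{n}\right)^{1/\kappa}.
$$
*The probability that $\delta(\hat P)$ exceeds its mean by $u$ or more is at most $e^{-2nu^2/K}$, and the same bound holds for the lower tail. Consequently, the test that rejects when $\delta(\hat P)>\rho_n+u_n$ has level $\alpha$, and it has power at least $1-\alpha$ whenever $\delta(P)>\rho_n+2u_n$.*

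**Corollary 1.** *The following statements are equivalent.*

1. *$\nu<\infty$.*
2. *The restriction is uniformly testable.*
3. *Some estimator of $\delta(P)$ is consistent uniformly in $P$.*
4. *For some $n$ and some $\alpha'>\alpha$, a level-$\alpha$ test has power at least $\alpha'$ at every $P$ with $\delta(P)=1$.*

Theorem 2 shows that statement 1 implies statements 2 and 3. Each of these implies statement 4, in the latter case by rejecting when the estimate exceeds $1/2$. Theorem 1 shows that statement 4 implies statement 1.

Thus any guaranteed power against total violation already implies a polynomial detection rate. No support restriction has a logarithmic rate.

**Example 1 (continued).** Fix $d$. For each $y\in\mathcal Y$, the profile that equals $(y,d)$ at every input is admissible. Exclusion forbids $(y,d)$ at one input together with $(y',d)$ at another when $y\neq y'$. Hence $\nu\ge\mu\ge|\mathcal Y|$. With infinitely many outcome values, the model is not uniformly testable, with or without monotone selection. ∎

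**Example 3 (continued).** Consider first any restriction given by a single additive inequality, $\sum_k\psi_k(t_k)\le0$. Given $K$ admissible profiles, form the $K$ recombinations obtained by cyclic shifts. Their left-hand sides have a nonpositive sum, so one of them is admissible. Hence $\nu=K-1$. This covers concavity at three doses. It also covers the complementarity restriction $Y(1,1)+Y(0,0)\ge Y(1,0)+Y(0,1)$.

Now take $K\ge4$ doses and the constant profiles $t^i=(10^{-i},\dots,10^{-i})$. In a recombination $y$, all entries are positive, and either $y_2\ge10y_3$ or $y_3\ge10y_2$. The first case violates $y_2+y_4\le2y_3$. The second violates $y_1+y_3\le2y_2$. Hence $\nu=\infty$, even for outcomes in $[0,1]$. With three doses, adding monotonicity rules out the first case, and again $\nu=\infty$. ∎

**Remark 1 (Uniform convergence is not necessary).** Let arm 1 report an integer $x$. Let arms 2 and 3 report finite sets of integers $S$ and $S'$, and fix a linear order on such sets. Declare $(x,S,S')$ admissible if $S<S'$, or if $S=S'$ and $x\in S$. For each finite set $F$, the model implies
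$$
P_1(x\notin F)+P_2(S\ge F)+P_3(S'\le F)\le2 .
$$
The events in the first term have infinite VC dimension. Nevertheless, $\nu=2$. A rigid list of three profiles would satisfy $S_i\ge S_j'\ge S_j$ for all $i\ne j$. All six sets would then coincide, and every recombination would be admissible. ∎

## 4 The Role of Regularity

### 4.1 Regular support restrictions

We use the following form of regularity, which makes sense for arbitrary response spaces. For finite response spaces it is implied by Assumption 3 of KP. It always holds when $K=2$.

**Assumption 3 (Regularity).** *(i) Any $K$ pairwise adjacent vertices of $G$ form an admissible profile. (ii) Every finite induced subgraph of $G$ is perfect.*

Let $\hat\lambda$ be the largest sample value of the left-hand side of an MIS inequality:
$$
\hat\lambda=\max_{I\text{ independent in }G}\ \sum_{v_{r,k}\in I}\hat P_k(\{r\}).
$$

**Theorem 3.** *Suppose Assumption 3 holds.*

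*(a) In every sample, $(\hat\lambda-1)/(K-1)\le\delta(\hat P)\le(K-1)(\hat\lambda-1)$.*

*(b) If $\mu<\infty$, the conclusions of Theorem 2 hold with $\rho_n=CK^{5/2}\sqrt{\mu/n}$.*

*(c) $\mu\le\nu\le CK^6\mu$.*

By parts (a) and (b), the test that rejects when $\hat\lambda-1>(K-1)(\rho_n+u_n)$ has level $\alpha$. Its power is at least $1-\alpha$ when $\delta(P)>(K-1)^2(\rho_n+u_n)+u_n$. So the unstudentized MIS statistic attains the rate $n^{-1/2}$. No test has a faster rate, unless the restriction fails to link the arms at all.

**Proposition 1.** *If $\mathcal T$ is not a Cartesian product, then $\varepsilon_n\ge c/\sqrt n$ for some $c>0$ depending on $\mathcal T$ and $\alpha$.*

A regular restriction that is not a product therefore has one of two behaviors. If $\mu<\infty$, then $\varepsilon_n$ has exact order $n^{-1/2}$. If $\mu=\infty$, then $\varepsilon_n=1$ for all $n$.

**Example 2 (continued).** Define a strict partial order on the vertices by placing $v_{y,k}$ before $v_{y',l}$ when $z_k\preceq z_l$ and $y>y'$. Two distinct vertices are nonadjacent exactly when they are comparable in this order. Thus $G$ is the complement of a comparability graph, and Assumption 3(ii) holds. Part (i) holds because the constraints are pairwise. Neighborhoods between any two parts are nested, so $\mu=1$ and Theorem 3 applies.

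Now require each of two real outcomes to be monotone, and suppose that some two inputs are comparable. The constant profiles with values $(i,-i)$ give $\mu=\infty$. ∎

### 4.2 Non-regular support restrictions

Perfectness cannot be dropped from Theorem 3.

**Example 4 (Three programs).** There are three programs and three real outcomes. Each program is assumed to do at least as well as another on one outcome:
$$
Y_1(z_1)\le Y_1(z_2),\qquad Y_2(z_2)\le Y_2(z_3),\qquad Y_3(z_3)\le Y_3(z_1).
$$
Each pair of arms is linked by one scalar inequality. Hence Assumption 3(i) holds and $\mu=1$. Let $t^i$ have all nine entries equal to $i$. An admissible recombination would require $i_1\le i_2\le i_3\le i_1$, so $\nu=\infty$. Each of the three assumptions is uniformly testable, but their conjunction is not. ∎

A non-regular restriction can also be uniformly testable at a slow rate.

**Theorem 4.** *For every $K\ge3$ and every integer $d\ge1$, there is a restriction on countable response spaces with $\nu\le Kd$ such that*
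$$
\varepsilon_n\ge\frac{c_K}{\log^2n}\left(\frac dn\right)^{1/(K-1)}\qquad\text{for all } n\ge\max\{d,n_0\},
$$
*where $n_0$ depends only on $\alpha$.*

For $K\ge3$, the bound in Theorem 2 is therefore optimal in both $n$ and $\nu$, up to logarithms, in the worst case over restrictions.

### 4.3 Discussion

First, $\nu$ determines the required sample size up to a polynomial. Fix $K$, $\alpha$, and a violating share $\varepsilon\in(0,1)$. Theorem 1 shows that detection needs at least order $\sqrt\nu$ observations. Theorem 2 shows that order $\nu$ suffices, up to logarithms.

Second, the results bear on discretization. Suppose the outcome in Example 1 is grouped into $m$ cells and selection is monotone. KP show that the grouped model is regular, and it has $m\le\mu\le m|\mathcal D|$. Its violations can be detected uniformly if $m=o(n)$. If $m/n^2\to\infty$, worst-case power is asymptotically at most size.

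Third, $1-\delta(P)$ is the sharp upper bound, given the marginals, on the share of individuals whose profile lies in $\mathcal T$. Corollary 1 thus characterizes the Borel events whose upper Fréchet bound can be estimated without distributional assumptions.

Finally, the negative results concern worst-case power. A restriction with $\nu=\infty$ may have tests that are consistent against each fixed alternative. The least favorable distributions in Theorem 1 are discrete, so smoothness assumptions may change the verdict.

## 5 Conclusion

With finitely many randomly assigned inputs, a Borel support restriction is uniformly testable exactly when its rigid lists have bounded length. For regular restrictions, this can be checked on the potential response graph, and the MIS inequalities then attain the parametric rate. In general, the worst-case exponent is $1/\max\{2,K-1\}$.

Our critical values are conservative, and we have not determined the exact logarithmic factors. The restriction in Theorem 4 was constructed for the purpose. Whether a commonly used restriction has such a slow rate remains open.

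## Appendix A: Proofs of the Main Results

### A.1 Preliminaries

Let $N=Kn$ and fix $Q\in\Pi(P)$. Draw profiles $t^1,\dots,t^N$ independently from $Q$, and call them the *population*. Independently, draw an assignment $a:[N]\to[K]$ uniformly among those for which every $B_k=a^{-1}(k)$ has size $n$. The samples $(t^i_k)_{i\in B_k}$, for $k\in[K]$, have the same law as the data. Write $E_a$ for expectation over the assignment, and put
$$
J=\{i\in[N]:t^i\in\mathcal T\}.
$$

A *match* is a tuple $(i_1,\dots,i_K)\in\prod_kB_k$ such that $(t^{i_1}_1,\dots,t^{i_K}_K)\in\mathcal T$. The quantity $n(1-\delta(\hat P))$ is the largest total weight that can be placed on matches with weight at most one through each index. Indeed, every coupling of the empirical marginals gives such weights. Conversely, such weights extend to a coupling, since the unused masses of the arms are equal and can be coupled arbitrarily. Linear programming duality gives
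$$
1-\delta(\hat P)=\min\Big\{\frac1n\sum_{i=1}^Nf(i):\ f\ge0,\ \ \sum_kf(i_k)\ge1\text{ for every match}\Big\}.\tag{A.1}
$$

To obtain the upper bounds on $E_P\,\delta(\hat P)$, it suffices to prove that every fixed population satisfies
$$
E_a\big[1-\delta(\hat P)\big]\ge\frac{|J|}N-\rho_n.\tag{A.2}
$$
One then uses $E|J|/N=Q(\mathcal T)$ and takes the supremum over $Q\in\Pi(P)$.

We use three standard facts.

**(F1)** For a finite population of vectors, the expectation of a convex function of the sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4; van der Vaart and Wellner, 1996, Proposition A.1.9).

**(F2)** For $n$ independent draws from one distribution and a class of sets of VC dimension at most $d\ge1$, the expected supremum of the difference between empirical and true probabilities is at most $C\sqrt{d/n}$ (Vershynin, 2018, Theorem 8.3.23).

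**(F3)** Replacing a vertex of a perfect graph by several mutually nonadjacent copies preserves perfectness. The vertices of a perfect graph with independence number $q$ can be partitioned into $q$ cliques (Lovász, 1972).

### A.2 Proof of Theorem 1

Take a rigid list $t^1,\dots,t^m$. Let $P^0_k$ be the law of $t^i_k$ when $i$ is uniform on $[m]$. Then $P^0\in\mathbf P_0$.

For a partition $\mathcal A=(A_1,\dots,A_K)$ of $[m]$ into equal parts, let $P^{\mathcal A}_k$ be the law of $t^i_k$ when $i$ is uniform on $A_k$. Every point in the product of the supports is a recombination. Hence $\delta(P^{\mathcal A})=1$.

Compare the laws of the $Kn$ sampled indices under $P^0$ and under $P^{\mathcal A}$ with $\mathcal A$ uniformly random. Both laws are invariant under permutations of $[m]$. Conditional on all indices being distinct, both are therefore uniform over arrays of distinct indices. The probabilities of a repetition are at most $\binom{Kn}2/m$ and $K^2\binom n2/m$, respectively. Each is at most $K^2n^2/(2m)$, which therefore bounds the total variation distance.

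The average of $E_{P^{\mathcal A}}\phi$ over $\mathcal A$ is thus at most $E_{P^0}\phi+K^2n^2/(2m)$. Some $\mathcal A$ satisfies the same bound. If $\nu=\infty$, let $m\to\infty$. ∎

### A.3 A counting lemma

Let $\mathcal H$ be a family of partial maps from a finite set $U$ to $[K]$. It *shatters* $S\subseteq U$ if every map $S\to[K]$ is the restriction of a member of $\mathcal H$. A map $c:U\to[K]$ *avoids* $h$ if $c(i)\ne h(i)$ wherever $h$ is defined.

**Lemma 1.** *Suppose $|U|\le N$ and $\mathcal H$ shatters no set with more than $d$ points. There is a family $\mathcal C$ of maps $U\to[K]$ such that each $h\in\mathcal H$ is avoided by some $c\in\mathcal C$, and*
$$
\log|\mathcal C|\le Kd\log^2(N+1).
$$

*Proof.* For $\mathcal F\subseteq\mathcal H$ and $W\subseteq U$, let $s(\mathcal F,W)$ count the subsets of $W$ shattered by $\mathcal F$. For $i\in W$, put $\mathcal F_k=\{h\in\mathcal F:h(i)=k\}$. We claim that
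$$
\sum_{k=1}^Ks(\mathcal F_k,W\setminus\{i\})\le(K-1)\,s(\mathcal F,W).\tag{A.3}
$$
A set $S\subseteq W\setminus\{i\}$ shattered by at least one and at most $K-1$ of the families $\mathcal F_k$ is shattered by $\mathcal F$. If all $K$ families shatter $S$, then $\mathcal F$ shatters both $S$ and $S\cup\{i\}$. Since $K\le2(K-1)$, (A.3) follows.

Fix $h\in\mathcal H$. Start with $\mathcal F=\mathcal H$ and $W=U$, and visit the points of $U$ in a fixed order. At point $i$, let $k$ be the smallest minimizer of $s(\mathcal F_k,W\setminus\{i\})$.

- If $h(i)=k$, *mark* $i$, replace $\mathcal F$ by $\mathcal F_k$, and let $c(i)$ be the smallest label other than $k$.
- Otherwise, keep $\mathcal F$ and set $c(i)=k$.

Then remove $i$ from $W$. The resulting map $c$ avoids $h$.

The count $s(\mathcal F,W)$ starts at no more than $(N+1)^d$ and never increases. By (A.3), each mark multiplies it by at most $1-1/K$. It stays at least one, because $h\in\mathcal F$ throughout and so the empty set is shattered. Hence there are at most $Kd\log(N+1)$ marks.

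The whole run, and hence $c$, can be reconstructed from the set of marked points. There are at most $(N+1)^{Kd\log(N+1)}$ such sets. ∎

### A.4 Proof of Theorem 2

Fix the population and an integer $M\ge1$. Steps 1–3 prove (A.2).

**Step 1: A family of approximations that does not depend on the assignment.** The construction has rounds $s=1,\dots,KM$. Round $s$ belongs to stage $j=\lceil s/K\rceil$ and has step size $\eta_s=2^{-j}/K$. Put $\sigma_s=\eta_1+\dots+\eta_s$ and $\sigma_0=0$. Since $\sigma_{Kj}=1-2^{-j}$,
$$
\sigma_{s-1}+K\eta_s\le1.\tag{A.4}
$$
Maps $c_1,\dots,c_s:J\to[K]$ define vectors $g^s(i)\in\mathbb R^K_+$ by
$$
g^s_k(i)=\sum_{r\le s}\eta_r\,\mathbf 1\{c_r(i)=k\},\qquad g^0=0 .
$$

Given $c_1,\dots,c_{s-1}$, partition $J$ into *cells* according to the value of $g^{s-1}(i)$. The coordinates of this vector are multiples of $\eta_s$ in $[0,1)$, and their sum is $\sigma_{s-1}$ for every $i$. There are therefore at most $(K2^j)^{K-1}$ cells.

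Let $\mathcal H$ consist of the partial maps $h$ from $J$ to $[K]$ with the following property: no cell contains indices $i_1,\dots,i_K$ with $h(i_k)=k$ for all $k$ and $(t^{i_1}_1,\dots,t^{i_K}_K)\in\mathcal T$.

Suppose $\mathcal H$ shatters $S$. The profiles indexed by the intersection of $S$ with any one cell then form a rigid list. Otherwise we could label the indices of an admissible recombination by their positions, and no member of $\mathcal H$ would have those labels. Hence $|S|\le\nu(K2^j)^{K-1}$. Lemma 1 supplies an avoiding family, which we denote by $\mathcal C(c_1,\dots,c_{s-1})$.

Let $\mathcal S_s$ be the set of sequences $(c_1,\dots,c_s)$ with $c_r\in\mathcal C(c_1,\dots,c_{r-1})$ for all $r\le s$. This set depends only on the population. Summing the bound of Lemma 1 over rounds gives, for $s$ in stage $j$,
$$
\log|\mathcal S_s|\le2K^{K+1}\,\nu\,2^{j(K-1)}\log^2(N+1).\tag{A.5}
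$$

**Step 2: Every dual solution dominates one of the approximations.** Fix an assignment $a$ and a function $f$ that is feasible in (A.1). We construct a sequence in $\mathcal S_{KM}$ such that, for every $s$,
$$
f(i)\ge g^s_{a(i)}(i)\qquad\text{for all } i\in J.\tag{A.6}
$$
This holds for $s=0$. Suppose it holds for $s-1$. Let $h$ be the restriction of $a$ to
$$
D=\{i\in J:\ f(i)<g^{s-1}_{a(i)}(i)+\eta_s\}.
$$
If a match had all its indices in $D$ and in a single cell, (A.4) would give
$$
\sum_kf(i_k)<\sigma_{s-1}+K\eta_s\le1,
$$
which contradicts feasibility. So $h\in\mathcal H$. Choose $c_s\in\mathcal C(c_1,\dots,c_{s-1})$ that avoids $h$. The right-hand side of (A.6) increases, by $\eta_s$, only when $c_s(i)=a(i)$. Such an $i$ lies outside $D$, so (A.6) holds for $s$.

For $c:J\to[K]$, put $X(c)=n^{-1}|\{i\in J:c(i)=a(i)\}|$. Summing (A.6) over $J$ at $s=KM$, with $f$ optimal, gives
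$$
1-\delta(\hat P)\ge\sum_{s=1}^{KM}\eta_s\min_{(c_1,\dots,c_s)\in\mathcal S_s}X(c_s).\tag{A.7}
$$

**Step 3: Averaging over the assignment.** For fixed $c$, we have $E_aX(c)=|J|/N$ and
$$
X(c)=\sum_k\frac{|B_k\cap c^{-1}(k)|}{n}.
$$
Each summand is the mean of $n$ zero–one draws without replacement. Fact (F1), Hoeffding's lemma, and Hölder's inequality give
$$
E_a\exp\{\theta(|J|/N-X(c))\}\le\exp\{K^2\theta^2/(8n)\}\qquad\text{for all real }\theta .
$$
The maximal inequality for sub-Gaussian variables then yields
$$
E_a\min_{\mathcal S_s}X(c_s)\ge\frac{|J|}N-K\sqrt{\frac{\log|\mathcal S_s|}{2n}}.
$$
Let $\tau=\nu\log^2(N+1)/n$. The step sizes in stage $j$ sum to $2^{-j}$, so (A.5) and (A.7) imply
$$
E_a\big[1-\delta(\hat P)\big]\ge\frac{|J|}N-2^{-M}-K^{(K+3)/2}\sqrt\tau\,\sum_{j=1}^M2^{j(K-3)/2}.
$$

If $K\le3$, take $M=\lceil\log_2n\rceil$. The two error terms total at most $C_K\sqrt\tau\log n$.

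If $K\ge4$ and $\tau<1$, take the smallest $M$ with $2^{M(K-1)}\ge1/\tau$. The error terms total at most $C_K\tau^{1/(K-1)}$. If $K\ge4$ and $\tau\ge1$, (A.2) holds trivially with this error.

Since $\log(N+1)\le C_K\log n$, (A.2) follows in every case.

**Step 4: The sign of the bias, and concentration.** The linear program depends on the data only through the finite array that records which tuples are matches. An optimal coupling $\hat Q\in\Pi(\hat P)$ can therefore be chosen measurably. Its mean $E_P\hat Q$ belongs to $\Pi(P)$. Hence
$$
\delta(P)\le E_P\hat Q(\mathcal T^c)=E_P\,\delta(\hat P).
$$

Deleting all matches through one index removes weight at most one. Changing one observation thus changes $\delta(\hat P)$ by at most $1/n$. The bounded differences inequality (McDiarmid, 1989), applied to the $Kn$ observations, gives the tail bound $e^{-2nu^2/K}$. This equals $\alpha$ at $u=u_n$, and the statements about level and power follow. ∎

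### A.5 Proof of Theorem 3

**Part (a).** For $A\subseteq[N]$, form a graph on $A$ by joining two indices when their observed vertices are adjacent in $G$. Let $q(A)$ be its independence number. By Assumption 3(ii) and (F3), $A$ can be partitioned into $q(A)$ cliques.

Every clique has at most $K$ members, so at least $|A|-(K-1)q(A)$ of these cliques have exactly $K$. By Assumption 3(i), those cliques are disjoint matches. Therefore
$$
n\big(1-\delta(\hat P)\big)\ge|A|-(K-1)\,q(A).\tag{A.8}
$$
Since $q([N])=n\hat\lambda$, this gives $\delta(\hat P)\le(K-1)(\hat\lambda-1)$.

An admissible profile meets an independent set at most once, and any other profile meets it at most $K$ times. Averaging under an optimal coupling gives $\hat\lambda\le1+(K-1)\delta(\hat P)$.

**Part (b).** Fix the population. Define a graph on $J\times[K]$ by joining $(i,k)$ and $(j,l)$ when $v_{t^i_k,k}$ and $v_{t^j_l,l}$ are adjacent in $G$. Let $\mathcal I$ be its family of maximal independent sets, which does not depend on $a$. For $I\in\mathcal I$, put $I_k=\{i:(i,k)\in I\}$. The sets $I_1,\dots,I_K$ are disjoint, because $t^i$ is admissible for $i\in J$.

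We claim that $\{I_k:I\in\mathcal I\}$ has VC dimension at most $(K-1)\mu$. Suppose it shatters $S$ in the usual sense. For each $i\in S$, choose $I$ with $I_k\cap S=S\setminus\{i\}$. By maximality, $(i,k)$ has a neighbor $(j_i,l_i)$ in $I$, with $l_i\ne k$. By independence, this neighbor is adjacent to no $(i',k)$ with $i'\in S\setminus\{i\}$. The indices $i$ that share a value of $l_i$ thus give an induced matching between two parts of $G$. There are $K-1$ possible values of $l_i$, which proves the claim.

If $A\subseteq J$ is independent in the graph of part (a), then $\{(i,a(i)):i\in A\}$ extends to a member of $\mathcal I$. Since $\sum_k|I_k|\le|J|$,
$$
\frac{q(J)}n\le\max_{I\in\mathcal I}\sum_k\frac{|I_k\cap B_k|}n\le\frac{|J|}N+\sum_k\max_{I\in\mathcal I}\left(\frac{|I_k\cap B_k|}n-\frac{|I_k|}N\right).
$$
By (F1) and (F2), each maximum in the last sum has expectation at most $C\sqrt{K\mu/n}$. Applying (A.8) to $J$ gives
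$$
E_a\big[1-\delta(\hat P)\big]\ge\frac{K|J|}N-(K-1)\left(\frac{|J|}N+CK\sqrt{\frac{K\mu}n}\right)\ge\frac{|J|}N-CK^{5/2}\sqrt{\frac\mu n}.\tag{A.9}
$$
This is (A.2). Step 4 of Section A.4 applies without change.

**Part (c).** We already know that $\mu\le\nu$, so assume $\mu<\infty$. Suppose there is a rigid list of length $Kn$, and use it as the population. Then $J=[N]$ and no assignment has a match. Inequality (A.9) forces $n\le C^2K^5\mu$. Hence $\nu\le CK^6\mu$, after enlarging $C$. ∎

### A.6 Proof of Proposition 1

There are $t,t'\in\mathcal T$ and $w\notin\mathcal T$ with $w_k\in\{t_k,t'_k\}$ for all $k$. Otherwise, replacing one coordinate at a time would show that $\mathcal T$ is the product of its projections.

Let $P^\theta$ collect the marginals of the law that puts mass $(1-\theta)/2$ on each of $t$ and $t'$, and mass $\theta$ on $w$. The function $\theta\mapsto\delta(P^\theta)$ is the value of a finite linear program, so it is continuous, convex, and piecewise linear. It equals $0$ at $\theta=0$ and $1$ at $\theta=1$. Let $\theta_0<1$ be its largest zero. Then $P^{\theta_0}\in\mathbf P_0$, and there is $c_1>0$ such that $\delta(P^\theta)\ge c_1(\theta-\theta_0)$ for $\theta\ge\theta_0$.

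Each $P_k^{\theta_0}$ charges both $t_k$ and $t'_k$. The chi-square divergence of $P^\theta_k$ from $P_k^{\theta_0}$ is therefore $O((\theta-\theta_0)^2)$. Take $\theta=\theta_0+c_2/\sqrt n$ with $c_2$ small. The total variation distance between the two sample laws is then less than $1-2\alpha$. No level-$\alpha$ test has power $1-\alpha$ at $P^\theta$. ∎

### A.7 Proof of Theorem 4

**Step 1: The restriction.** For $L\ge1$, let $\Omega_L=\{u\in\mathbb Z_+^K:\sum_ku_k=L\}$. In every arm, a response is a tuple $(L,x,u,b)$ with $L\ge1$, $x\in[d]$, $u\in\Omega_L$, and $b\in\{0,1\}$.

A profile $((L^k,x^k,u^k,b^k))_{k\in[K]}$ is admissible if the $L^k$ are not all equal. If they all equal $L$, it is admissible exactly when $x^1=\dots=x^K$ and one of the following conditions holds:

- **(A)** $\sum_ku^k_k>L$;
- **(B)** $u^1=\dots=u^K$ and $b^1\le b^2$.

Under (B), we have $\sum_ku^k_k=L$.

**Step 2: The rigidity number is at most $Kd$.** Suppose a rigid list has more than $Kd$ members. Every recombination is inadmissible, so its $L$-components are equal. Thus $t^i_k$ and $t^j_l$ have the same $L$-component whenever $i\ne j$ and $k\ne l$. There are at least three profiles and three arms, so all $L$-components in the list equal one value $L$.

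Each profile then has a single $x$-component, and some $K+1$ profiles share it. Keep only these. Let $w^i_k$ be the $k$th entry of the $u$-component of $t^i_k$. Admissibility gives $\sum_kw^i_k\ge L$ for every $i$. Rigidity gives $\sum_kw^{i_k}_k\le L$ for all distinct $i_1,\dots,i_K$. These two families of sums have the same average, so every sum equals $L$.

In particular, each retained profile satisfies (B), with common $u$-component $w^i$. Given $i\ne j$ and a position $k$, fill the other positions with the remaining $K-1$ indices. Comparing the two resulting sums gives $w^i_k=w^j_k$. So all retained profiles have the same $u$-component.

Write $b^k(i)$ for the bit in $t^i_k$, and choose $i_1\ne i_2$ with $b^1(i_1)\le b^1(i_2)$. Since $b^1(i_2)\le b^2(i_2)$, any recombination beginning with $i_1,i_2$ satisfies (B). This contradicts rigidity.

**Step 3: A family of distributions.** Let $L$ be the smallest positive integer with $m:=d|\Omega_L|\ge n$. We have $n\ge d$ and
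$$
|\Omega_{L-1}|=\binom{L+K-2}{K-1}\ge\frac{L^{K-1}}{(K-1)!}.
$$
Minimality of $L$ therefore gives
$$
L+1\le2K(n/d)^{1/(K-1)}.\tag{A.10}
$$

Fix this $L$. In every arm, let $\omega=(x,u)$ be uniform over its $m$ values. Given $\omega$, let $b=1$ with probability $p_\omega$ in arm 1, with probability $1/2$ in arm 2, and with probability zero in the other arms. Call these marginals $P^p$. If every $p_\omega\le1/2$, there is a coupling supported on (B), so $P^p\in\mathbf P_0$.

For general $p$, put $\gamma=m^{-1}\sum_\omega(p_\omega-1/2)_+$. We claim that
$$
\delta(P^p)\ge\frac\gamma{L+1}.\tag{A.11}
$$
Let $Q\in\Pi(P^p)$, and let $A$ and $B$ be the sets of admissible profiles satisfying (A) and (B). A profile in $B$ has $b^1=0$ or $b^2=1$. The mass of $B$ at $\omega$ is thus at most $m^{-1}\min\{1,\,3/2-p_\omega\}$. Hence $Q(B)\le1-\gamma$.

The variable $\sum_ku^k_k-L$ has mean zero, because each $u^k$ is uniform on $\Omega_L$. It is at least $1$ on $A$, zero on $B$, and at least $-L$ elsewhere. Hence $Q(A)\le L\,Q(\mathcal T^c)$. It follows that
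$$
\gamma\le Q(A)+Q(\mathcal T^c)\le(L+1)\,Q(\mathcal T^c),
$$
which proves (A.11).

**Step 4: Two priors with matching moments.** Let $r=\lceil\log n\rceil$. Put $\xi_j=\cos(j\pi/r)$ for $0\le j\le r$, and $\xi_*=1+r^{-2}$. Lagrange interpolation gives weights $\ell_j$, with signs $(-1)^j$, such that
$$
F(\xi_*)=\sum_j\ell_jF(\xi_j)
$$
for every polynomial $F$ of degree at most $r$.

Taking $F=1$ gives $\sum_j\ell_j=1$. Taking the Chebyshev polynomial of degree $r$, which equals $(-1)^j$ at $\xi_j$, gives
$$
\sum_j|\ell_j|=\cosh\big(r\operatorname{arcosh}(1+r^{-2})\big)\le\cosh\sqrt2<2.2 .
$$
Hence $W=\sum_j(\ell_j)_+<1.6$.

Let $\pi_0$ put mass $(\ell_j)_+/W$ on each $\xi_j$. Let $\pi_1$ put mass $(-\ell_j)_+/W$ on each $\xi_j$ and mass $1/W>0.6$ on $\xi_*$. These are probability measures with the same first $r$ moments.

Draw $\xi_\omega$ independently from one of the priors, and set $p_\omega=(1+\xi_\omega)/4$. Under $\pi_0$, we always have $P^p\in\mathbf P_0$. Under $\pi_1$, Hoeffding's inequality shows that at least half of the $\xi_\omega$ equal $\xi_*$ with probability at least $1-e^{-m/50}\ge1-e^{-n/50}$. On that event $\gamma\ge1/(8r^2)$, so (A.11) gives
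$$
\delta(P^p)\ge\frac1{8r^2(L+1)}.\tag{A.12}
$$

**Step 5: The two mixtures are close.** Only arm 1 depends on $p$. Condition on the values of $\omega$ observed in that arm. If no value occurs more than $r$ times, the law of the bits depends only on the first $r$ moments of the prior. It is then the same under both priors. Since $m\ge n$, the total variation distance between the two mixtures is at most
$$
m\binom n{r+1}m^{-(r+1)}\le\frac n{(r+1)!}.
$$

Suppose a level-$\alpha$ test had power at least $1-\alpha$ at every $P^p$ satisfying (A.12). Then
$$
(1-\alpha)(1-e^{-n/50})\le\alpha+\frac n{(r+1)!}.
$$
Because $\alpha<1/2$ and $n/(r+1)!\to0$, this fails for all $n\ge n_0(\alpha)$. Thus $\varepsilon_n\ge1/(8r^2(L+1))$, and (A.10) completes the proof. ∎
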